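# Precision per stored digit in single-time fits of a Brownian diffusion constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion constant fitted to the square displacement of one $d$-dimensional Brownian trajectory of $N$ points has a relative variance of about $4/(d\ln N)$ at best, whereas the increments give $2/(dN)$. We determine what lies between these values. Suppose that one keeps only sums of arbitrary functions of single positions, in counters with $e^m$ states in all. For a diffusion constant in a fixed interval, with dithering allowed and $\ln\ln N\ll m\ll N$, we prove that the minimax mean square relative error is asymptotically $4/(d\ln N+2m)$. For the wider class of reversible memories and all $m\gg\ln\ln N$, its inverse is asymptotically $\frac d4\ln N+\frac{dN}{2}\tanh\frac{m}{dN}$. Both laws rest on an inequality between Fisher information and entropy that holds for every finite memory and every $N$.

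---

Single particle tracking often provides just one trajectory from which a diffusion constant $D$ has to be inferred [1]. Even for free Brownian motion (BM) recorded without error, the quality of the estimate $D_f$ depends strongly on how the positions are combined. Let $\mathbf B_t$ be a $d$-dimensional BM with $\mathbf B_0=\mathbf 0$ and $\mathbb E\,\mathbf B_t^2=2dDt$, observed at $t=1,\dots,N$. The sum of the squared increments gives a relative variance $2/(dN)$, which is the Cramér–Rao bound. Such two-time methods have also been adapted to blur and localization noise [2].

Single-time fits behave very differently. Boyer, Dean, Mejía-Monasterio and Oshanin [3,4] studied the weighted squares $\sum_j\omega_j\mathbf B_j^2$. They found that the best weights decay as $j^{-2}$, and that the relative variance then vanishes only as $4/(d\ln N)$.

A position, however, is itself a single-time sum with one term. With enough such sums, kept to enough digits, one can rebuild the trajectory and use its increments. The gap between $1/\ln N$ and $1/N$ must therefore be a matter of how much is kept. What precision can be obtained from a given number of digits of single-time sums?

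In this paper we answer this question. We call a *single-time record* any quantity

$$S=\sum_{j=1}^N f_j(\mathbf B_j),\tag{1}$$

where the $f_j$ are measurable maps into a finite abelian group $G$. In other words, $S$ is a bank of counters, each working modulo some integer. Its size is $\ln|G|$ nats.

More generally, a *memory* is a sequence $M_j=F_j(M_{j-1},\mathbf B_j)$ in a finite set $\Omega$, with $M_0$ fixed and $F_j$ measurable. Its size is $\ln|\Omega|$. It is *reversible* if every $F_j(\cdot,\mathbf x)$ is a permutation of $\Omega$. The partial sums of Eq. (1) form a reversible memory.

The estimate $D_f$ may be any function of the final state. The updates and the estimate may also depend on a common random seed, such as a dither. The seed is independent of the trajectory, its law does not involve $D$, and it is not counted in the size. We fix $0<D_-<D_+<\infty$ and define the risk as

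$$\sup_{D_-\le D\le D_+}\mathbb E\,(D_f/D-1)^2 .$$

Let $R_{\rm sum}(N,m)$ be its infimum over single-time records of size at most $m$, and $R_{\rm rev}(N,m)$ its infimum over reversible memories of size at most $m$. Clearly $R_{\rm rev}\le R_{\rm sum}$.

We prove three statements. Below, $H$ is the Shannon entropy in nats, $d$ and $D_\pm$ are fixed, and $\sim$ means that the ratio tends to one as $N\to\infty$.

**(A)** *For every memory with a fixed seed, every $N$ and every $D$, the Fisher information $I$ of $M_N$ about $\ln D$ obeys*

$$I\le I_0+\frac{dN}{2}\tanh\frac{\Sigma}{dN},\qquad I_0=\frac d2\sum_{j=1}^N\frac1{2j-1},\tag{2}$$

*where $\Sigma$ is the entropy kept plus the entropy erased,*

$$\Sigma=H(M_N|\mathbf B_N)+\sum_{j=2}^N H(M_{j-1}|M_j,\mathbf B_j).\tag{3}$$

**(B)** *If $m/\ln\ln N\to\infty$ and $m/N\to0$, then*

$$R_{\rm sum}(N,m)\sim\frac{4}{d\ln N+2m}.\tag{4}$$

**(C)** *If $m/\ln\ln N\to\infty$, with no upper restriction on $m$, then*

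$$R_{\rm rev}(N,m)\sim\left[\frac d4\ln N+\frac{dN}{2}\tanh\frac m{dN}\right]^{-1}.\tag{5}$$

The constant $I_0=\frac d4\ln N+O(1)$ is exactly the inverse relative variance of the best weighted square. Indeed, the differences $\mathbf B_j^2-\mathbf B_{j-1}^2$ are uncorrelated, with mean $2dD$ and variance $8dD^2(2j-1)$. The best combination gives them the weights $1/(2j-1)$. This reproduces the weights $\omega_j\propto1/(4j^2-1)$ of Ref. [3], apart from a boundary correction at $j=N$.

Moreover, $\frac d2\ln N$ is the entropy that the spreading particle gains between the first and the last frame. Equation (4) thus says that the inverse error is half the sum of two entropies, that of the particle and that of the counters.

The closest precursor of Eq. (2) that we know is the uncertainty relation of Koyuk and Seifert [5], which builds on Ref. [6]. It bounds the squared response of a time average to a change of speed by its variance times the entropy production. It concerns the average itself, rather than an arbitrary function of many averages, and has no memory term. Odajima and Dechant [7] recently bounded the growth of the Fisher information of a measuring device by a rate that depends only on the measured system. They left open its relation to entropy production and information flow. Equation (2) gives such a relation for the diffusion constant.

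Bounds on precision per bit are also known for independent samples, in distributed estimation [8,9] and in streaming estimation of a mean [10]. They do not yield Eq. (2), because here the independent variables are the increments, which the device never reads.

We begin with the proof of (A). Fix $D$, put $\theta=\ln D$, and let $\varphi=\varphi(M_N)$ be any real function of the final state. Differentiating the Gaussian density of the trajectory, with $\varphi$ held fixed, gives

$$\partial_\theta\mathbb E\varphi=\sum_{j=1}^Na_j,\qquad a_j=\mathbb E[\varphi\sigma_j],\qquad \sigma_j=\frac{(\mathbf B_j-\mathbf B_{j-1})^2}{4D}-\frac d2 .\tag{6}$$

By the Markov property, the martingale $\varphi_j=\mathbb E[\varphi|\mathbf B_1,\dots,\mathbf B_j]$ has the form $V_j(M_{j-1},\mathbf B_j)$, with $V_j$ bounded and measurable. Put $v_j=\mathbb E(\varphi_j-\varphi_{j-1})^2$, so that $\sum_jv_j\le{\rm Var}\,\varphi$. Since $\sigma_1$ is centered with variance $d/2$, we have $a_1^2\le\frac d2v_1$. The main step is to show that for $j\ge2$

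$$a_j^2\le\frac d2\tanh\Big(\frac{\delta_j}{d}\Big)\,v_j,\qquad \delta_j=h(\mathbf B_j|M_{j-1})-h(\mathbf B_{j-1}|M_{j-1}).\tag{7}$$

Here $h$ is the differential entropy. Both entropies are finite, since conditioning on the memory changes $h$ by at most $\ln|\Omega|$.

To prove Eq. (7) we follow the particle between two frames, while the memory stays frozen. Drop the index $j$, and write $M=M_{j-1}$ and $\mathbf Z_t=\mathbf B_{j-1+t}$ for $0\le t\le1$. Let $p_t$ be the density of $\mathbf Z_t$ given $M$, and set

$$\psi_t(s,\cdot)=e^{(1-t)D\nabla^2}V(s,\cdot),\qquad s\in\Omega .$$

For $t<1$ the function $\psi_t$ is smooth with bounded derivatives. For $t>0$ the density $p_t$ is smooth, positive and rapidly decreasing, because $p_0$ is bounded by a multiple of a Gaussian. Evaluating all functions at $(M,\mathbf Z_t)$, define

$$e(t)=D\,\mathbb E|\nabla\psi_t|^2,\qquad J(t)=D\,\mathbb E|\nabla\ln p_t|^2 .$$

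The process $\psi_t$ is a bounded martingale that runs from $\varphi_{j-1}$ to $\varphi_j$, so Itô's isometry expresses $v$ through $e$. De Bruijn's identity [11] states that $\frac{d}{dt}h(\mathbf Z_t|M)=J(t)$ for $t>0$. Also $h(\mathbf Z_t|M)\ge h(\mathbf Z_0|M)$, since independent noise cannot lower the entropy. Hence

$$v=2\int_0^1e\,dt,\qquad \int_0^1J\,dt\le\delta .\tag{8}$$

Multiplying the one-step Gaussian kernel by $\sigma$ has the same effect as applying $D\nabla^2$ to it. Thus $a=D\,\mathbb E\nabla^2\psi_0$. Every spatial derivative of $\psi_t$ is a martingale for $t<1$. Integrating by parts, we find for $0<t<1$

$$a=D\,\mathbb E\nabla^2\psi_t=-D\,\mathbb E[\nabla\psi_t\cdot\nabla\ln p_t],\qquad\text{so that}\quad a^2\le e(t)J(t).\tag{9}$$

Next we apply Itô's isometry to $\nabla\psi_t$. We bound the Hessian below by its trace, as in Villani's proof of the concavity of entropy power [12]:

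$$e'(t)=2D^2\,\mathbb E\sum_{k,l}(\partial_k\partial_l\psi_t)^2\ge\frac{2D^2}{d}\,\mathbb E(\nabla^2\psi_t)^2\ge\frac{2a^2}{d}.\tag{10}$$

We may assume that $a\ne0$. By Eqs. (8)–(10), the function $y=e/a^2$ is positive on $(0,1)$ and satisfies

$$y'\ge\frac2d,\qquad \int_0^1\frac{dt}{y}\le\delta,\qquad \bar y\equiv\int_0^1y\,dt=\frac{v}{2a^2}.$$

In particular $y\ge2t/d$. Equality for all $t$ would make $\int dt/y$ infinite, so $\bar y>1/d$. The straight line $\ell(t)=\bar y+(2t-1)/d$ is therefore positive on $[0,1]$.

By convexity, $1/y\ge1/\ell-(y-\ell)/\ell^2$. The difference $y-\ell$ is nondecreasing with zero mean, while $\ell^{-2}$ is decreasing. Hence $\int_0^1(y-\ell)\ell^{-2}dt\le0$, and

$$\delta\ge\int_0^1\frac{dt}{\ell}=\frac d2\ln\frac{\bar y+1/d}{\bar y-1/d}=d\,{\rm artanh}\,\frac{2a^2}{dv}.$$

This is Eq. (7).

It remains to add up the entropies. The identity $h(\mathbf Z|M)=h(\mathbf Z)+H(M|\mathbf Z)-H(M)$ gives

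$$\delta_j=\frac d2\ln\frac j{j-1}+\mu_j,\qquad \mu_j=H(M_{j-1}|\mathbf B_j)-H(M_{j-1}|\mathbf B_{j-1}).\tag{11}$$

The quantity $\mu_j$ is the nonpredictive information of Still, Sivak, Bell and Crooks [13]. It is nonnegative because $M_{j-1}\to\mathbf B_{j-1}\to\mathbf B_j$ is a Markov chain. Since $M_j$ is a function of $(M_{j-1},\mathbf B_j)$,

$$H(M_{j-1}|\mathbf B_j)=H(M_j|\mathbf B_j)+H(M_{j-1}|M_j,\mathbf B_j).$$

As $H(M_1|\mathbf B_1)=0$, the sum telescopes to $\sum_{j\ge2}\mu_j=\Sigma$.

On $[0,\infty)$ the function $\tanh$ is concave and subadditive, and $\tanh(\frac12\ln\frac j{j-1})=\frac1{2j-1}$. Set $\mu_1=0$. Then Eqs. (6), (7) and (11) and the Cauchy–Schwarz inequality give

$$(\partial_\theta\mathbb E\varphi)^2\le\frac d2\sum_{j=1}^N\Big[\frac1{2j-1}+\tanh\frac{\mu_j}{d}\Big]{\rm Var}\,\varphi\le\Big[I_0+\frac{dN}2\tanh\frac\Sigma{dN}\Big]{\rm Var}\,\varphi .$$

Let $P_\theta$ be the law of $M_N$, and take for $\varphi$ the score $\partial_\theta\ln P_\theta$ at the given $\theta$. Then $\partial_\theta\mathbb E\varphi={\rm Var}\,\varphi=I$, and (A) follows.

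We now deduce a lower bound on the risk, for biased estimators as well, by the van Trees argument [14]. In a reversible memory nothing is erased, so $\Sigma=H(M_N|\mathbf B_N)\le m$. Put $\Lambda=\ln(D_+/D_-)$, and give $\theta$ the prior density

$$\varpi(\theta)=\frac2\Lambda\sin^2\frac{\pi(\theta-\ln D_-)}{\Lambda},\qquad \ln D_-\le\theta\le\ln D_+ .$$

For a fixed seed, an integration by parts yields

$$1=\int d\theta\sum_{s\in\Omega}\big(D_f(s)-e^\theta\big)\,\partial_\theta\big[e^{-\theta}\varpi P_\theta(s)\big]=\int d\theta\,\varpi\;\mathbb E\Big[\Big(\frac{D_f}{D}-1\Big)\Big(\partial_\theta\ln P_\theta+\frac{\varpi'}{\varpi}-1\Big)\Big].$$

The last factor has mean square $\int\varpi I\,d\theta+4\pi^2/\Lambda^2+1$. Applying the Cauchy–Schwarz inequality and averaging over the seed, we obtain for all $N$ and $m$

$$R_{\rm sum}\ge R_{\rm rev}\ge\left[I_0+\frac{dN}2\tanh\frac m{dN}+\frac{4\pi^2}{\Lambda^2}+1\right]^{-1}.\tag{12}$$

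This proves the lower bounds in (B) and (C).

Our next task is to build a single-time record that attains Eq. (4). The fit of Ref. [3] draws its precision from the known starting point. We restart it, forwards and backwards in time, around $K$ further reference points. These points are weighted means of the positions, and storing them uses almost all of the $m$ nats.

Fix $\lambda>1$ and put $\kappa=(\lambda+1)/(\lambda-1)$. Define integers $s_1=1$ and $s_{k+1}=\lceil\lambda s_k\rceil$, so that $\lambda^{k-1}\le s_k\le\lambda^k/(\lambda-1)$. On this grid the fit of Ref. [3] becomes $T^{(l)}=\sum_{k\le l}\mathbf B_{s_k}^2/s_k$. Since ${\rm Cov}(\mathbf B_s^2,\mathbf B_t^2)=8dD^2\min(s,t)^2$,

$$\mathbb E\,T^{(l)}=2Ddl,\qquad {\rm Var}\,T^{(l)}\le8dD^2\sum_{k,k'\le l}\lambda^{-|k-k'|}\le8dD^2\kappa l .\tag{13}$$

Fix also a large integer $L$. Throughout the construction, $C$ and the constants implied by $O(\cdot)$ depend only on $\lambda$, $d$ and $D_\pm$. The integer $K$ will be chosen below so that

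$$g=\Big\lfloor\frac{N}{2s_L(K+1)}\Big\rfloor\ge1 .$$

Put $\tau=2gs_L$ and consider the blocks $[i\tau,(i+1)\tau]$, $i=0,\dots,K$. In block $0$ we use $T^{(L_0)}$, where $L_0$ is the largest index with $s_{L_0}\le\tau$. In a block $i\ge1$, with center $t_i$, we use the rescaled positions and weights

$$\mathbf Y_{i,\pm k}=g^{-1/2}\,\mathbf B_{t_i\pm gs_k},\qquad w_{\pm k}=1/s_k,\qquad k=1,\dots,L.$$

From now on sums over $k$ include both signs. The total weight $W=\sum_kw_k$ lies between $2$ and $C$. With $\bar{\mathbf Y}=W^{-1}\sum_kw_k\mathbf Y_k$, define the nonnegative quadratic form

$$Q(\mathbf Y)=\sum_kw_k(\mathbf Y_k-\bar{\mathbf Y})^2=\sum_kw_k(\mathbf Y_k-\mathbf x)^2-W(\bar{\mathbf Y}-\mathbf x)^2 ,\tag{14}$$

where $\mathbf x$ is arbitrary. Take $\mathbf x=g^{-1/2}\mathbf B_{t_i}$. The last sum in Eq. (14) then consists of two independent copies of $T^{(L)}$. The vector $\bar{\mathbf Y}_i-\mathbf x$ is a centered Gaussian of variance $O(1)$, because $\sum_kw_k\sqrt{s_{|k|}}\le C$. Therefore

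$$\mathbb E\,Q(\mathbf Y_i)=2D\alpha,\qquad \alpha=2dL+O(1),\qquad {\rm Var}\,Q(\mathbf Y_i)\le16dD^2\kappa L\,[1+O(L^{-1/2})],\tag{15}$$

where $\alpha$ does not depend on $D$.

We round each position with a subtractive dither [15], the more coarsely the smaller its weight. Let $\eta=1/(L\sqrt{s_L})$, and let the seed consist of independent vectors $\mathbf U_{ik}$, uniform in $[0,1)^d$. Coordinate by coordinate, set

$$\mathbf z_{ik}=\Big\lfloor\frac{w_k\mathbf Y_{ik}}{\eta}+\mathbf U_{ik}\Big\rfloor,\qquad \tilde{\mathbf Y}_{ik}=\frac{\eta}{w_k}\Big(\mathbf z_{ik}-\mathbf U_{ik}+\frac12\Big).$$

The errors $\mathbf E_{ik}=\tilde{\mathbf Y}_{ik}-\mathbf Y_{ik}$ are uniform in centered cubes of side $\eta/w_k$. They are independent of each other and of the trajectory. Furthermore,

$$Q(\mathbf E_i)\le\frac{d\eta^2}{4}\sum_k\frac1{w_k}=O(L^{-2}),\qquad |Q(\tilde{\mathbf Y}_i)-Q(\mathbf Y_i)|\le2\sqrt{Q(\mathbf Y_i)Q(\mathbf E_i)}+Q(\mathbf E_i).$$

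Thus $Q(\tilde{\mathbf Y}_i)$ obeys the variance bound in Eq. (15). Its mean is $2D\alpha+\beta$, where $\beta=\mathbb E\,Q(\mathbf E_i)$ is a known number.

Since $Q$ is translation invariant, the $K+1$ terms of

$$T=T^{(L_0)}+\sum_{i=1}^KQ(\tilde{\mathbf Y}_i)$$

are independent. Hence $D^*=(T-K\beta)/[2(dL_0+K\alpha)]$ is unbiased, and Eqs. (13) and (15) give

$$\mathbb E\,(D^*/D-1)^2\le\frac{2\kappa}{dn}\,[1+O(L^{-1/2})],\qquad n=L_0+2KL .\tag{16}$$

We now show that two counters suffice to recover $T$. Let $\mathbf A_i$ be the weighted mean of the $\tilde{\mathbf Y}_{ik}$. Equation (14) with $\mathbf x=\mathbf 0$ gives

$$T=\Big[T^{(L_0)}+\sum_{i,k}w_k\tilde{\mathbf Y}_{ik}^2\Big]-W\sum_i\mathbf A_i^2 .\tag{17}$$

The bracket is a sum of $n$ single-time terms. Given the seed, $\mathbf A_i$ is determined exactly by the integer vector $\mathbf z_i=\sum_k\mathbf z_{ik}$.

The first counter encodes $\mathbf u=(\mathbf z_1,\mathbf z_2-\mathbf z_1,\dots,\mathbf z_K-\mathbf z_{K-1})\in\mathbb Z^{dK}$. Write the diameter of the path over block $i$ as $\sqrt\tau\,\xi_i$. The $\xi_i$ are independent copies of the diameter over unit time, so $\mathbb E\,e^{\xi_i^2/C}\le2$ for all $D\le D_+$. With $\bar{\mathbf Y}_0=\mathbf 0$ we have

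$$|\mathbf z_i-W\bar{\mathbf Y}_i/\eta|\le2L\sqrt d,\qquad |\bar{\mathbf Y}_i-\bar{\mathbf Y}_{i-1}|\le\sqrt{2s_L}\,(\xi_i+\xi_{i-1}).$$

The $i$th block of $\mathbf u$ therefore has norm at most $CLs_L(1+\xi_i+\xi_{i-1})$. By Chernoff's bound, outside an event of probability at most $e^{-K}$,

$$|\mathbf u|\le r\sqrt{dK},\qquad r=CL\lambda^L .\tag{18}$$

We compress $\mathbf u$ by a linear hash, following the idea of Körner and Marton [16]. Let $\nu$ be the number of integer points in the ball of radius $2r\sqrt{dK}$. Surrounding each of them by a unit cube and comparing volumes gives $\nu\le(Cr)^{dK}$.

Choose a prime $\mathsf p$ with $\nu<\mathsf p\le2\nu$. It exceeds the radius, so no nonzero point of this ball vanishes modulo $\mathsf p$. A uniformly random linear form modulo $\mathsf p$ annihilates each such point with probability $1/\mathsf p$. Some linear form therefore annihilates none of them, and this form is injective on the integer points of the ball (18). Its value at $\mathbf u$ is our first counter. By linearity it is a sum of the form (1).

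For the second counter, we multiply each term of the bracket in Eq. (17) by $n$, round it down, and add the results modulo $n^3$. When Eq. (18) holds, the two counters determine, modulo $n^2$, a number in $(T-1,T]$. The decoder outputs its representative $T'$ in $(-1,n^2-1]$. It outputs $T'=0$ if the first counter has no preimage in the ball (18).

In all cases $|T'-T|\le n^2+T$. Moreover, $|T'-T|\le1$ unless Eq. (18) fails or $T>n^2-1$. At fixed $L$ every moment of $T/n$ is bounded, by Minkowski's inequality. So if $K/\ln n\to\infty$, the probability of these exceptions decays faster than any power of $n$. The Cauchy–Schwarz inequality then gives $\mathbb E(T'-T)^2\le1+o(1)$, uniformly in $D$. Replacing $T$ by $T'$ changes $D^*/D$ by $O(1/n)$ in root mean square, which is negligible in Eq. (16).

The size of this record is

$$\ln\mathsf p+3\ln n\le dK(L\ln\lambda+\ln L+C)+3\ln n .$$

With the same $C$, choose

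$$K=\Big\lfloor\frac{m}{d(L\ln\lambda+\ln L+C+1)}\Big\rfloor,$$

and let $N\to\infty$ at fixed $L$ and $\lambda$. Since $n=O(m+\ln N)$ and $m/\ln\ln N\to\infty$, we have $K/\ln n\to\infty$. The size is then eventually at most $m$. Since $m=o(N)$, we also have $g\ge1$ eventually.

Finally, $\tau\ge N/[2(K+1)]$ implies $L_0\ln\lambda\ge\ln N-o(m)$. Consequently

$$dn\ln\lambda\ge(d\ln N+2m)\,[1-O(L^{-1}\ln L)-o(1)],$$

and Eq. (16) yields

$$\limsup_{N\to\infty}\,(d\ln N+2m)\,R_{\rm sum}\le2\kappa\ln\lambda\;[1+O(L^{-1/2})].$$

Let $L\to\infty$ and then $\lambda\to1$. Since $\kappa\ln\lambda\to2$, this completes the proof of (B).

Lastly we treat memories whose size is comparable to $N$ or larger. To prove (C) we may pass to a subsequence along which $m/N\to\gamma\in[0,\infty]$. The case $\gamma=0$ follows from (B) and Eq. (12). For $\gamma>0$, choose a rational $\rho=p/q\in(0,1)$ with $d\ln(1/\rho)<\gamma$.

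We now measure the displacement from an exponential moving average of the past positions. This displacement obeys

$$\mathbf X_j=\rho\mathbf X_{j-1}+\mathbf B_j-\mathbf B_{j-1},\qquad \mathbf X_0=\mathbf 0 .$$

Each coordinate has covariance $2D\rho^{|j-k|}(1-\rho^{2\min(j,k)})/(1-\rho^2)$. For $T_\rho=\sum_{j\le N}\mathbf X_j^2$, with constants that may now depend on $p$ and $q$, it follows that

$$\mathbb E\,T_\rho=\frac{2dDN}{1-\rho^2}+O(1),\qquad {\rm Var}\,T_\rho\le8dD^2N\frac{1+\rho^2}{(1-\rho^2)^3}.$$

The estimate $(1-\rho^2)T_\rho/(2dN)$ thus has risk at most

$$\frac{2+o(1)}{dN}\,\frac{1+\rho^2}{1-\rho^2}=\frac{2+o(1)}{dN\tanh\ln(1/\rho)} .\tag{19}$$

The contraction by $\rho$ can be made reversible at a cost of $\ln(1/\rho)$ nats per coordinate and step. We use the information buffer of Maclaurin, Duvenaud and Adams [17]. Given integers $u$ and $b\ge0$, define $(u',b')$ by two divisions with remainder:

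$$b=pb_1+r_1,\qquad pu+r_1=qu'+r_2,\qquad b'=qb_1+r_2,\tag{20}$$

where $0\le r_1<p$ and $0\le r_2<q$. Reading these relations backwards recovers $(u,b)$. They also give $|u'-\rho u|<1$ and $b'\le b/\rho+q$.

The memory holds integers $(\mathbf y,\mathbf b,c)$, all initially zero. On reading $\mathbf x_j=\lfloor N\mathbf B_j\rfloor$, it forms $\mathbf u_j=\mathbf x_j-\mathbf y$ and adds $\mathbf u_j^2$ to $c$. It then applies Eq. (20) to each coordinate of $(\mathbf u_j,\mathbf b)$ and sets $\mathbf y=\mathbf x_j-\mathbf u_j'$. For fixed $\mathbf x_j$ this update is injective.

Since $\mathbf u_{j+1}=\mathbf u_j'+\mathbf x_{j+1}-\mathbf x_j$, each coordinate of $\mathbf u_j-N\mathbf X_j$ stays below $2/(1-\rho)$ in absolute value. At the end, $c/N^2-T_\rho$ is therefore $O(1)$ in root mean square.

To obtain a finite memory, restrict the states to

$$|\mathbf y|\le N^2,\qquad 0\le c\le N^4,\qquad \mathbf b\in\big[0,\;q\rho^{-N}/(1-\rho)\big]^d .$$

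Keep each update wherever it maps this set into itself, and extend it to a permutation of the set. The limit on $\mathbf b$ is never exceeded. All moments of $T_\rho/N$ and of $\max_j|\mathbf B_j|/\sqrt N$ are bounded, and $|\mathbf X_j|\le2\max_k|\mathbf B_k|$. Hence the probability of exceeding the other two limits decays faster than any power of $N$.

The estimate $D_f=(1-\rho^2)c/(2dN^3)$ never exceeds $N$, so it still satisfies Eq. (19). The size of the memory is $dN\ln(1/\rho)+O(\ln N)$, which is eventually below $m$. Letting $d\ln(1/\rho)$ increase to $\gamma$ proves (C).

The scope of these results needs some care.

- The size $m$ counts all the digits carried during the summation. It does not refer to a sum computed with unlimited precision and rounded afterwards.
- The record behind Eq. (4) settles the asymptotic constant. Its decoder is a search through a large table, and we make no claim about its performance at moderate $N$.
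- Equation (12) survives localization errors that are independent of the trajectory and of $D$, since they can be included in the seed. The matching upper bounds were proved for exact positions.
- At fixed $L$ and $\lambda$, our record works up to a small multiple of $N$ nats. Thus $R_{\rm sum}$ is of order $1/N$ when $m$ is of order $N$. We have not determined whether sums alone reach the constant of Eq. (5) in that regime.

In summary, the logarithm found in Ref. [3] is half the entropy gained by the diffusing particle. For $\ln\ln N\ll m\ll N$, each nat of single-time sums adds asymptotically one half to the best inverse error. For instance, $m=d\ln N$ divides the variance of the best weighted square by three, and $m=\sqrt N$ brings it down to $2/\sqrt N$. To retain a fixed fraction $\chi<1$ of the full information $dN/2$, any memory that reads one position at a time must asymptotically keep or erase at least $d\,{\rm artanh}\,\chi$ nats per frame. An exponential moving average attains this cost. With one bit per coordinate and frame, it reaches three fifths of the precision of the two-time estimator.

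---

[1] M. J. Saxton and K. Jacobson, Annu. Rev. Biophys. Biomol. Struct. **26**, 373 (1997).

[2] A. J. Berglund, Phys. Rev. E **82**, 011917 (2010); X. Michalet and A. J. Berglund, Phys. Rev. E **85**, 061916 (2012); C. L. Vestergaard, P. C. Blainey and H. Flyvbjerg, Phys. Rev. E **89**, 022726 (2014).

[3] D. Boyer, D. S. Dean, C. Mejía-Monasterio and G. Oshanin, *Optimal fits of diffusion constants from single time data points of Brownian trajectories*, arXiv:1211.1151.

[4] D. Boyer, D. S. Dean, C. Mejía-Monasterio and G. Oshanin, arXiv:1301.4374 and arXiv:1303.4273.

[5] T. Koyuk and U. Seifert, *Thermodynamic uncertainty relation for time-dependent driving*, arXiv:2005.02312.

[6] A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).

[7] H. Odajima and A. Dechant, *Measurement speed limit and Cramér–Rao bound for time-averaged estimators*, arXiv:2610.32252.

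[8] L. P. Barnes and A. Özgür, *Fisher information and mutual information constraints*, arXiv:2102.05802.

[9] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, *Communication complexity of estimating correlations*, Proc. STOC (2019).

[10] Z. Wu, Z. Wang and M. Deng, *The cost of working memory in streaming mean estimation*, arXiv:2610.39540.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Sec. 17.7.

[12] C. Villani, IEEE Trans. Inf. Theory **46**, 1695 (2000).

[13] S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks, Phys. Rev. Lett. **109**, 120604 (2012).

[14] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[15] L. Schuchman, IEEE Trans. Commun. Technol. **12**, 162 (1964).

[16] J. Körner and K. Marton, IEEE Trans. Inf. Theory **25**, 219 (1979).

[17] D. Maclaurin, D. Duvenaud and R. P. Adams, *Gradient-based hyperparameter optimization through reversible learning*, Proc. ICML (2015).
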